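\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.25in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Price of Early Stopping Is\\ the Bregman Asymmetry of the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early-stopped mirror descent is often used in place of explicit regularization by its potential. We determine for which convex losses this substitution is valid. The answer is given by one number $\Gamma$, the largest ratio between the two Bregman divergences of the loss at a pair of points. In the worst case over potentials and datasets, early stopping inflates the regularization radius by a factor between $\Gamma/16$ and $25\Gamma$. It inherits the oracle inequality of explicit regularization, for all potentials and distributions, if and only if $\Gamma$ is finite. This includes the $L_p$ losses with $1<p<\infty$ and excludes every Lipschitz loss. We also find the resulting worst-case rates, up to logarithms, for potentials close to the $\ell_1$ norm. Where explicit regularization attains $n^{-1/2}$, optimally stopped mirror descent attains $n^{-1/4}$ for the absolute, quantile and Huber losses. It attains $e^{B}n^{-1/2}$ for well-specified logistic regression with logits bounded by $B$. In particular, it can be inconsistent for a $3$-sparse logistic model.
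\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(x_i,y_i)_{i\le n}$ be independent draws from a distribution $P$ on $\R^d\times\R$, and let $\ell(z,y)\ge0$ be a loss that is convex in the prediction $z$. The risk and the empirical risk of the linear predictor $g_\alpha=\ip{\alpha}{\cdot}$ are
\[
R(\alpha)=\E\,\ell(g_\alpha(X),Y),\qquad R_n(\alpha)=\frac1n\sum_{i=1}^n\ell(g_\alpha(x_i),y_i).
\]
We assume that $R$ is finite, and we write $\cE=R-\inf R$ and $\cE_n=R_n-\inf R_n$ for the excess risks. A \emph{regression loss} has the form $\rho(z-y)$ with $\rho$ convex, nonnegative and nonconstant.

Prior knowledge enters through a \emph{potential}, by which we mean a convex function $\psi:\R^d\to[0,\infty)$ that vanishes only at the origin. \emph{Explicit regularization} computes
\[
\widehat\alpha_r\in\operatorname{arg\,min}\{R_n(\alpha):\psi(\alpha)\le r\}
\]
for a range of radii $r$. For any loss, its excess risk is controlled by the complexity of the class $\cF_r=\{g_\alpha:\psi(\alpha)\le r\}$. \emph{Implicit regularization} runs mirror descent with potential $\psi$ on the unconstrained problem and selects one iterate $\alpha_t$. A single run replaces a family of optimization problems, so one would like to know whether anything is lost statistically.

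Va\v{s}kevi\v{c}ius, Kanade and Rebeschini \cite{VKR} gave a general analysis of the second approach for the squared loss. For each reference point $u$, they found an iterate that fits the data as well as $u$ and lies in the Bregman ball $\{\alpha:D_\psi(u,\alpha)\le\psi(u)\}$. They then bounded its risk by the offset Rademacher complexity of that ball. The ball can be far larger than $\{\psi\le\psi(u)\}$. For the $\ell_1$ norm it contains a whole orthant. Subsequent comparisons with explicit regularization restrict the potential in order to exclude this behaviour \cite{WKR,Paik}.

In this paper we leave the potential arbitrary and ask what the comparison requires of the loss. The answer is a single condition, which is both necessary and sufficient: the Bregman divergence of the loss must be symmetric up to a constant factor. The standard robust and classification losses violate it, and for these we show that early stopping can be polynomially worse than explicit regularization. Table~\ref{tab:rates} summarizes the consequences in the $\ell_1$ geometry.

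\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
Loss & Explicit regularization & Best iterate of mirror descent\\
\midrule
$L_p$ with $1<p<\infty$, expectile & $\widetilde O(n^{-1/2})$ & $\widetilde O(n^{-1/2})$\\
Absolute, quantile, Huber & $\widetilde O(n^{-1/2})$ & $\widetilde\Theta(n^{-1/4})$\\
Logistic, true logits in $[-B,B]$ & $\widetilde O(n^{-1/2})$ & $\widetilde\Theta(e^Bn^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Worst-case excess risk in the sparse setting of Section~\ref{sec:applications}. Tildes hide powers of $\log n$. In the last row $\log\log n\le B\le\frac12\log n$, and at the upper end the excess risk is at least a constant.}
\label{tab:rates}
\end{table}

\subsection{Background}\label{sec:background}

\paragraph{Offset complexities.}
For $u\in\R^d$ and $r\ge\psi(u)$, let $S_u(r)=\{u+s(\alpha-u):\psi(\alpha)\le r,\ |s|\le1\}$ be the symmetric star hull of the regularization ball around $u$. Define
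\[
\Delta(\beta)=(R-R_n)(\beta)-(R-R_n)(u),\qquad
Z_u(r)=\sup_{\beta\in S_u(r)}\Big\{|\Delta(\beta)|-\tfrac14\cE(\beta)\Big\}_+,
\]
where $\{\cdot\}_+$ is the positive part. The negative term localizes the supremum. Since $R_n(\widehat\alpha_r)\le R_n(u)$, explicit regularization satisfies, for every loss, the oracle inequality
\begin{equation}\label{eq:explicit}
\cE(\widehat\alpha_r)\le\tfrac43\big(\cE(u)+Z_u(r)\big).
\end{equation}
The variable $Z_u(r)$ is in turn controlled by the offset Rademacher complexity \cite{LRS},
\[
\Rad(\cH,\lambda)=\E_\sigma\sup_{g\in\cH}\frac1n\sum_{i=1}^n\big(2\sigma_ig(x_i)-\lambda g(x_i)^2\big),
\]
where the $\sigma_i$ are independent signs. Convexity of $\psi$ gives $\cF_{Kr}\subseteq K\cF_r$ for $K\ge1$.

\paragraph{Mirror descent.}
Let $f:\R^d\to[0,\infty)$ be convex. Unless stated otherwise, $f=R_n$. A \emph{mirror descent path} is a pair of locally Lipschitz curves on $[0,\infty)$ with
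\[
\alpha_0=\theta_0=0,\qquad\theta_t\in\partial\psi(\alpha_t)\ \text{ for all }t,\qquad-\dot\theta_t\in\partial f(\alpha_t)\ \text{ for almost all }t.
\]
Our statements hold for every path, so uniqueness plays no role.\footnote{Paths exist, for example, when $\psi$ is superlinear and strongly convex on bounded sets. Then $\nabla\psi^*$ is locally Lipschitz, and the inclusion $\dot\theta\in-\partial f(\nabla\psi^*(\theta))$ has local solutions \cite{AC}. They do not blow up, because \eqref{eq:basic} with $v=0$ gives $\psi^*(\theta_t)\le tf(0)$.} Consider the tangent plane of the potential at the current iterate,
\[
A_t(v)=\psi(\alpha_t)+\ip{\theta_t}{v-\alpha_t}=\psi(v)-D_\psi(v,\alpha_t).
\]
It satisfies $A_0=0$ and $A_t\le\psi$. By the chain rule for convex functions and the monotonicity of $\partial\psi$, for almost all $t$,
\[
\tfrac{d}{dt}A_t(v)=\ip{-\dot\theta_t}{\alpha_t-v}\ge f(\alpha_t)-f(v),\qquad
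\tfrac{d}{dt}f(\alpha_t)=-\ip{\dot\theta_t}{\dot\alpha_t}\le0.
\]
Integration gives the standard convergence bound
\begin{equation}\label{eq:basic}
(t-s)\big(f(\alpha_t)-f(v)\big)\le A_t(v)-A_s(v)\qquad(0\le s\le t,\ v\in\R^d).
\end{equation}
The same bound holds at multiples of the step size $\eta$ for the updates $\theta_{t+\eta}=\theta_t-\eta\nabla f(\alpha_t)$, under the usual condition $\eta D_f(\alpha_{t+\eta},\alpha_t)\le D_\psi(\alpha_{t+\eta},\alpha_t)$ \cite{BBT}. Indeed,
\[
A_{t+\eta}(v)-A_t(v)=D_\psi(\alpha_{t+\eta},\alpha_t)+\eta\ip{\nabla f(\alpha_t)}{\alpha_{t+\eta}-v}\ge\eta\big(f(\alpha_{t+\eta})-f(v)\big),
\]
and the choice $v=\alpha_t$ shows that $f$ does not increase.

\paragraph{Potentials close to the $\ell_1$ norm.}
For $\delta\le1/2$, call a potential \emph{$\delta$-close to $\ell_1$} if $\psi(\alpha)=\sum_jh(\alpha_j)$ with $\big|h(x)-|x|\big|\le\delta\max(1,x^2)$. By convexity, $h(x)\ge(1-\delta)|x|$ for $|x|\ge1$. Hence
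\begin{equation}\label{eq:close}
\|\alpha\|_1\le2(\psi(\alpha)+d\delta),\qquad\psi(\alpha)\le\|\alpha\|_1+\delta(d+\|\alpha\|_2^2).
\end{equation}
Three familiar algorithms have such potentials after a rescaling of time.
\begin{itemize}
\item The linearized Bregman method \cite{Yin} has $h(x)=|x|+\delta x^2$.
\item The EG$\pm$ algorithm with initialization scale $\gamma$ uses the hyperbolic entropy \cite{GHS}. Here $h'(x)=\operatorname{arcsinh}(x/\gamma)/\log(1/\gamma)$ and $\delta=O(1/\log(1/\gamma))$.
\item Gradient flow on a diagonal linear network $\alpha_j=p_j^k-q_j^k$ of depth $k\ge3$, started at $p_j=q_j=\gamma$, has $\alpha_j=\gamma^k[(1-\theta_j)^{-k/(k-2)}-(1+\theta_j)^{-k/(k-2)}]$ \cite{Wood}. Thus $0\le1-h'(x)\le\gamma^{k-2}x^{2/k-1}$ for $x>0$, and $\delta=\frac k2\gamma^{k-2}$.
\end{itemize}

\section{Summary of Techniques and Main Results}\label{sec:summary}

Inequality \eqref{eq:basic} is normally evaluated at the reference point $u$, where it says little about $\psi(\alpha_t)$. Its right-hand side, however, is affine in $v$. Evaluating it at a point beyond $u$, on the side opposite to $\alpha_t$, produces $\psi(\alpha_t)$ with the sign of a penalty.

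\begin{lemma}[Reflection inequality]\label{lem:reflection}
For every convex $f$, every potential $\psi$, all $u\in\R^d$ and all $t,c\ge0$,
\[
t\,f(\alpha_t)+c\,\psi(\alpha_t)\le t\,f\big(u+c(u-\alpha_t)\big)+(1+c)\,\psi(u).
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:basic} with $s=0$ and $v=(1+c)u-c\alpha_t$. We have $A_t(v)=(1+c)A_t(u)-cA_t(\alpha_t)$, where $A_t(u)\le\psi(u)$ and $A_t(\alpha_t)=\psi(\alpha_t)$.
\end{proof}

The iterate therefore behaves like a penalized estimator, except that it competes with a reflection of itself. What remains is a question about the loss alone: how much larger can $f$ be at the reflected point? The following quantity answers it.

\begin{definition}\label{def:asymmetry}
For a convex $\rho:\R\to\R$, let $D_\rho(z,x)=\rho(z)-\rho(x)-\rho'(x)(z-x)$. The \emph{asymmetry} $\Gamma(\rho)$ is the least $\Gamma\ge1$ such that $D_\rho(z,x)\le\Gamma D_\rho(x,z)$ at all points of differentiability $x,z$. If there is no such number, $\Gamma(\rho)=\infty$.
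\end{definition}

The squared loss has $\Gamma=1$. For $|z|^p$ with $1<p<\infty$, the ratio of the two divergences is scale invariant, is continuous off the diagonal, and tends to one at the nonzero points of the diagonal. So $\Gamma<\infty$ by compactness. A $\mu$-strongly convex and $L$-smooth loss, such as an expectile loss, has $\Gamma\le L/\mu$.

A kink at $x_0$ forces $\Gamma=\infty$: let $x\uparrow x_0$ and then $z\downarrow x_0$. Losses with finite asymmetry are thus differentiable. A non-affine loss that is Lipschitz on a half-line also has $\Gamma=\infty$. Indeed, for a suitable fixed $x$, as $z$ runs along the half-line, $D_\rho(z,x)$ grows linearly while $D_\rho(x,z)=o(|z|)$. This covers the Huber, logistic, exponential and squared hinge losses.

The lower bounds come from the following mechanism. An asymmetric loss has a direction in which it is first steep and then nearly flat. During the steep phase, the dual variable moves to a face of the dual ball of a norm-like potential. From then on, travel along the corresponding primal face costs almost no dual progress. The iterates can fit noise with very large coefficients before a weak signal in another coordinate has had time to enter.

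\paragraph{Summary of contributions:}
\begin{enumerate}
\item We show that the worst-case inflation of the regularization radius equals $\Gamma$ up to universal constants (Theorem~\ref{thm:inflation}).
\item We prove that early stopping inherits \eqref{eq:explicit}, up to constants, if and only if $\Gamma<\infty$ (Theorem~\ref{thm:oracle}). This yields offset complexity bounds for arbitrary potentials (Theorem~\ref{thm:offset}).
\item For robust regression and logistic regression we prove upper bounds for all potentials. We match them, up to logarithms, for every potential sufficiently close to $\ell_1$ (Theorems~\ref{thm:robust} and~\ref{thm:logistic}).
\end{enumerate}

\subsection{Comparison with Related Work}\label{sec:related}

For Euclidean gradient descent, the agreement between early stopping and ridge regularization is well established \cite{Yao,RWY,WYW,AKT}. Suggala et al.\ \cite{Suggala} compare optimization and regularization paths for objectives that are strongly convex in the parameter.

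Our starting point is \cite{VKR}, whose journal version \cite{KRV} treats strongly convex Lipschitz losses. Theorem~5 of \cite{VKR} states a comparison with explicit regularization for the squared loss. Its proof places the stopped iterate in $\{\psi\le r\}$, whereas the result it invokes places the iterate in the Bregman ball around $u$. We study the gap between these two sets. Theorem~\ref{thm:offset} gives a version of that comparison, with an enlarged radius, when the class contains a risk minimizer.

Recent work closes the gap through assumptions on the potential. Wegel, Kur and Rebeschini \cite{WKR} treat Gaussian least squares when $\sqrt\psi$ is convex and comparable to a gauge. Paik et al.\ \cite{Paik} treat smooth convex losses. Their comparison with a penalized objective depends on the condition number of $\psi$, and the entropy is handled separately. Sch\"olpple, Liu and Steinwart \cite{SLS} base a learning theory on implicit norm bounds of this kind. The constants in our Theorem~\ref{thm:inflation} do not depend on $\psi$, and we prove a converse.

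For the squared loss, bounds on the regularizer along the iterates are known in inverse problems \cite{Osher,BRB}. Berthier \cite{Berthier} relates diagonal networks with vanishing initialization to the lasso path, again for quadratic objectives. Theorems~\ref{thm:robust} and~\ref{thm:logistic} show that, for other common losses, these networks need not even share the worst-case rates of $\ell_1$ regularization. Gradient descent is known to overfit in general stochastic convex optimization \cite{AKL}, where uniform convergence fails. Our examples are linear models in which uniform convergence holds on the regularization ball.

The reciprocal of $\Gamma$ is the symmetry coefficient of Bauschke, Bolte and Teboulle \cite{BBT}, who apply it to the potential in order to choose step sizes. Comparability of the two divergences is also a form of the engulfing property from Monge--Amp\`ere theory \cite{FM}, and Lemma~\ref{lem:extrapolation} is an estimate of that type. We are not aware of an earlier use of either notion for the loss in early stopping.

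\section{Main Results}\label{sec:main}

We first compare the two paths deterministically. For a regression loss $\rho$, let the \emph{inflation constant} $I(\rho)$ be the infimum of the numbers $I$ with the following property. For every dimension, dataset, potential and mirror descent path, every $\eps>0$, and every $u$ with $\cE_n(u)\le\eps$, some iterate satisfies
\[
\cE_n(\alpha_t)\le2\eps\qquad\text{and}\qquad\psi(\alpha_t)\le I\,\psi(u).
\]

\begin{theorem}\label{thm:inflation}
Suppose that $\Gamma(\ell(\cdot,y))\le\Gamma<\infty$ for all $y$. Then, for every dataset and potential, all $u$ and all $t>0$,
\begin{equation}\label{eq:tracking}
\cE_n(\alpha_t)\le\cE_n(u)+\frac{\psi(u)}t,\qquad\psi(\alpha_t)\le9\Gamma\,\psi(u)+16\Gamma\,t\,\cE_n(u).
\end{equation}
Moreover, every regression loss, with finite or infinite asymmetry, satisfies
\[
\tfrac1{16}\,\Gamma(\rho)\le I(\rho)\le25\,\Gamma(\rho).
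\]
\end{theorem}

The bounds \eqref{eq:tracking} use only \eqref{eq:basic}, so they also hold in discrete time. They show that every iterate approximately solves a penalized problem:
\[
\cE_n(\alpha_t)+\frac{\psi(\alpha_t)}{16\Gamma t}\le2\inf_u\Big\{\cE_n(u)+\frac{\psi(u)}t\Big\}.
\]
The next theorem is the statistical counterpart and should be compared with \eqref{eq:explicit}. From here on, time is continuous.

\begin{theorem}\label{thm:oracle}
Let $\rho$ be a regression loss and let $\Gamma=\Gamma(\rho)$.
\begin{enumerate}
\item If $\Gamma<\infty$, then for every distribution, sample and potential, every $u$, and every $r>0$ with $r\ge\psi(u)$,
\[
\inf_{t\ge0}\cE(\alpha_t)\le72\big(\cE(u)+Z_u(64\Gamma r)\big).
\]
\item If $\Gamma=\infty$, then no constants can replace $72$ and $64\Gamma$. For all $C,I\ge1$ there are a distribution with $d=2$, a sample size, a point $u\ne0$ and a hyperbolic entropy potential such that, with probability at least $1/3$,
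\[
\inf_{t\ge0}\cE(\alpha_t)>C\big(\cE(u)+Z_u(I\psi(u))\big).
\]
\end{enumerate}
\end{theorem}

We prepare the proofs with four lemmas. The first bounds the loss at the reflected point.

\begin{lemma}\label{lem:extrapolation}
Suppose that $\Gamma(\ell(\cdot,y))\le\Gamma<\infty$ for all $y$, and let $0<c\le1/(4\Gamma)$. Then, for all $u$ and $\alpha$,
\[
\cE\big(u+c(u-\alpha)\big)\le\cE(u)+8c\Gamma\big(\cE(u)+\cE(\alpha)\big).
\]
The same holds for $\cE_n$.
\end{lemma}
\begin{proof}
Let $\varphi(s)=\cE(u+s(\alpha-u))\ge0$. The inequality in Definition~\ref{def:asymmetry} is preserved by affine substitutions and by averaging. So $\varphi$ is differentiable and $\Gamma(\varphi)\le\Gamma$. Put $J=\varphi(-c)-\varphi(0)$, which we may assume is positive. Convexity gives $-\varphi'(-c)\ge J/c$ and $\varphi'(1/2)\le2\varphi(1)$. Using also $\varphi(1/2)\ge0$, we obtain
\[
D_\varphi(\tfrac12,-c)\ge\frac J{2c}-\varphi(0),\qquad
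D_\varphi(-c,\tfrac12)\le J+\varphi(0)+(1+2c)\varphi(1).
\]
The first divergence is at most $\Gamma$ times the second. Therefore
\[
\frac J{4c}\le\Big(\frac1{2c}-\Gamma\Big)J\le2\Gamma\big(\varphi(0)+\varphi(1)\big).
\]
For $\cE_n$, take $P$ to be the empirical distribution.
\end{proof}

The second lemma turns a reflection bound for the population risk into a guarantee for the path.

\begin{lemma}\label{lem:statistical}
Let $\ell$ be any convex loss. Suppose that $u\in\R^d$ and $c\in(0,1]$ satisfy
\begin{equation}\label{eq:balance}
\cE\big(u+c(u-\alpha)\big)\le\tfrac12\cE(\alpha)+2\cE(u)\qquad\text{for all }\alpha.
\end{equation}
Let $r>0$, $r\ge\psi(u)$ and $W=\cE(u)+Z_u(4r/c)$. Then
\[
\psi(\alpha_t)\le3r/c\quad\text{and}\quad\cE(\alpha_t)\le24r/t\qquad\text{for all }t>0\text{ with }3tW\le r.
\]
In particular, $\inf_t\cE(\alpha_t)\le72W$.
\end{lemma}
\begin{proof}
Suppose that $3tW\le r$ and $\psi(\alpha_t)\le4r/c$. Then $\alpha_t$ and $v=u+c(u-\alpha_t)$ both belong to $S_u(4r/c)$. Hence
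\begin{align*}
R_n(\alpha_t)-R_n(v)&=\cE(\alpha_t)-\cE(v)-\Delta(\alpha_t)+\Delta(v)\\
&\ge\tfrac34\cE(\alpha_t)-\tfrac54\cE(v)-2Z_u(4r/c)\ \ge\ \tfrac18\cE(\alpha_t)-3W.
\end{align*}
Lemma~\ref{lem:reflection} now gives $\frac t8\cE(\alpha_t)+c\psi(\alpha_t)\le2r+3tW\le3r$. So, while $3tW\le r$, the continuous function $t\mapsto\psi(\alpha_t)$ takes no value in $(3r/c,4r/c]$. It starts at zero and therefore stays at most $3r/c$. The bound on $\cE(\alpha_t)$ follows.
\end{proof}

Any deterministic bound $W\le w$ that holds with high probability thus yields the deterministic stopping time $r/(3w)$.

The third lemma describes the mechanism behind all our lower bounds. After a steep start, the usual convergence bound $\|u\|_1/t$ improves by a factor of order $\tau$, so that large coefficients are hardly penalized.

\begin{lemma}\label{lem:trap}
Let $\psi$ be $\delta$-close to $\ell_1$ on $\R^d$, let $\delta<\tau<1$ and $\kappa>0$, and put $t_0=(1-\tau)/\kappa$. Suppose that $\|\xi\|_\infty\le\kappa$ for every subgradient $\xi$ of $f$ at a point of the cube $[-\delta/\tau,\delta/\tau]^d$.
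\begin{enumerate}
\item The path stays in this cube up to time $t_0$.
\item If all these subgradients also satisfy $-\xi_j\ge(1-\tau)\kappa$ for all $j$, then
\[
f(\alpha_t)\le f(u)+\frac{2\tau\|u\|_1+2d\delta}{t-t_0}\qquad\text{for all }u\in[0,1]^d\text{ and }t>t_0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $\vartheta\in\partial h(x)$ and $|\vartheta|\le1-\tau$, then $h(x)\le\vartheta x\le(1-\tau)|x|$. This excludes $|x|\ge1$, where $h(x)\ge(1-\delta)|x|$. So $|x|-\delta\le(1-\tau)|x|$, that is, $|x|\le\delta/\tau$. Until $\|\theta_t\|_\infty$ first reaches $1-\tau$, the path is therefore in the cube and $\|\dot\theta_t\|_\infty\le\kappa$. This proves the first claim.

Under the additional assumption, all coordinates of $\theta_{t_0}$ lie in $[1-2\tau,1]$. Hence $A_{t_0}(u)\ge(1-2\tau)\|u\|_1-d\delta$. Also $A_t(u)\le\psi(u)\le\|u\|_1+d\delta$. Apply \eqref{eq:basic} with $s=t_0$.
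\end{proof}

When $f$ and $\psi$ both split as sums over groups of coordinates, each group follows a mirror descent path for its own summand. We may then apply Lemma~\ref{lem:trap} to each group separately. The last lemma does this in the plane.

\begin{lemma}\label{lem:planar}
Let $k\ge2$ be an integer and let $\Gamma'\ge1$ be rational. Suppose that a regression loss $\rho$ has points of differentiability $x,z$ with $D_\rho(z,x)\ge\Gamma'D_\rho(x,z)$ and $D_\rho(z,x)>0$. Put $q=4k/\Gamma'$ and $u=(0,q)$. There are $\eps>0$ and a dataset with $d=2$ whose empirical risk $F$ has the following properties. First, $F(u)-\inf F\le\eps$. Second, for all small $\delta$, every path of a potential that is $\delta$-close to $\ell_1$ satisfies, at each time,
\begin{equation}\label{eq:alternative}
\alpha_{t,1}\ge\tfrac12\qquad\text{or}\qquad F(\alpha_t)-F(\alpha_{t,1},q)>k\eps.
\end{equation}
This remains true for paths computed after a sufficiently small change in the weights of the data points.
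\end{lemma}
\begin{proof}
Let $a=D_\rho(x,z)$ and $b=D_\rho(z,x)$. Define the nonnegative convex functions
\[
\chi_1(s)=D_\rho\big(x+s(z-x),z\big),\qquad\chi_2(s)=D_\rho\big(z+\bar ss(x-z),x\big),
\]
where $\bar s\in(0,1]$ is chosen so that the smallest zero of $\chi_2$ is $1$. Both vanish at $1$, and
\[
\chi_1(0)=a,\quad\chi_1'(0)=-(a+b),\qquad\chi_2(0)=b,\quad\chi_2'(0)=-\bar s(a+b).
\]
Set $\phi_1=\chi_1+\chi_2/\Gamma'$, $\phi_2(s)=q\chi_2(s/q)$ and $\eps=3b/\Gamma'$. Then $\phi_1,\phi_2\ge0$, and
\begin{equation}\label{eq:strict}
\begin{gathered}
-\phi_1'(0)>|\phi_2'(0)|,\qquad\phi_1(1)<\phi_1(\tfrac12),\\
\phi_1(0)+\phi_2(q)<\eps,\qquad\phi_2(0)-\phi_2(q)>k\eps.
\end{gathered}
\end{equation}

We next realize these functions by data. Each $\phi_i$ is a positive rational combination of terms $\rho(x's-y')$, plus a constant, plus a linear term $\beta s$. Choose a point $w$ at which $\rho'(w)$ exists and is nonzero. For a large integer $M$, replace $\beta s$ by
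\[
M\Big[\rho\Big(w+\frac{\beta s}{M\rho'(w)}\Big)-\rho(w)\Big].
\]
This function is at least $\beta s$, has derivative $\beta$ at zero, and tends to $\beta s$ as $M\to\infty$. For large $M$, the modified $\phi_i$ are therefore nonnegative and still satisfy \eqref{eq:strict}. Up to an additive constant and a positive factor, $\phi_1(\alpha_1)+\phi_2(\alpha_2)$ is now the empirical risk $F$ of a dataset with inputs on the two axes. We absorb the factor into $\phi_1$, $\phi_2$ and $\eps$. The first property follows.

Let $\kappa_1=-\phi_1'(0)$. Fix $\kappa_2\in(|\phi_2'(0)|,\kappa_1)$ and $t_1\in(1/\kappa_1,1/\kappa_2)$. Choose $\tau>0$ so small that
\[
t_1<\frac{1-\tau}{\kappa_2}\qquad\text{and}\qquad\phi_1(1)+\frac{4\tau}{t_1-1/\kappa_1}<\phi_1(\tfrac12).
\]
All summands of $\phi_1$ and $\phi_2$ are differentiable at zero, so their subgradients are continuous there. For small $\delta$, Lemma~\ref{lem:trap} thus applies to the second coordinate with $\kappa=\kappa_2$. It gives $|\alpha_{t,2}|\le\delta/\tau$ for $t\le t_1$, and the second alternative in \eqref{eq:alternative} holds at these times.

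Both parts of Lemma~\ref{lem:trap} apply to the first coordinate with $\kappa=\kappa_1/(1-\tau/2)$. Comparing with the point $1$ gives $\phi_1(\alpha_{t,1})<\phi_1(1/2)$ for $t\ge t_1$. Since $\phi_1$ is decreasing on $(-\infty,1/2]$, the first alternative holds at these times. The conditions used to control the path all hold with slack, so they survive a small change of weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inflation}]
The first bound in \eqref{eq:tracking} is Lemma~\ref{lem:reflection} with $c=0$. With $c=1/(4\Gamma)$, Lemmas~\ref{lem:reflection} and~\ref{lem:extrapolation} give
\[
\frac{\psi(\alpha_t)}{4\Gamma}\le\tfrac54\psi(u)+t\big(3\cE_n(u)+\cE_n(\alpha_t)\big)\le\tfrac94\psi(u)+4t\,\cE_n(u).
\]
This is the second bound. Taking $t=\psi(u)/\eps$ shows that $I(\rho)\le25\Gamma(\rho)$; the case $u=0$ is trivial.

Conversely, Lemma~\ref{lem:planar} applies with $\Gamma'=1$ and with every rational $\Gamma'\in[1,\Gamma(\rho))$. Use it with $k=2$ and the hyperbolic entropy. By \eqref{eq:alternative}, any iterate with $\cE_n(\alpha_t)\le2\eps$ has $\psi(\alpha_t)\ge1/2-\delta$. As $\delta\to0$, we have $\psi(u)\to8/\Gamma'$. Hence $I(\rho)\ge\Gamma'/16$.
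\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
If $\Gamma<\infty$, Lemma~\ref{lem:extrapolation} gives \eqref{eq:balance} with $c=1/(16\Gamma)$. The first part follows from Lemma~\ref{lem:statistical}.

If $\Gamma=\infty$, choose integers $k>2C$ and $\Gamma'\ge24Ik(k+1)$, and apply Lemma~\ref{lem:planar}. Note that $6Iq(k+1)\le1$. Fix a hyperbolic entropy with $\delta$ so small that \eqref{eq:alternative} holds and, by \eqref{eq:close}, $\psi(\alpha)\le I\psi(u)$ implies $\|\alpha\|_1\le3Iq$.

Let $P$ put mass $1-1/n$ on the empirical distribution of that dataset, and mass $1/n$ on the input $(M_n,0)$ with label $0$. Then
\[
R(\alpha)=(1-1/n)F(\alpha)+T(\alpha_1),\qquad T(s)=\rho(M_ns)/n.
\]
Since $\rho$ is continuous and unbounded, for large $n$ we can choose the size and sign of $M_n$ so that $T(-1/2)\le T(1/2)=(k+1)\eps$. Note that $T(0)\to0$, and hence $\cE(u)\le\eps+o(1)$.

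With probability tending to $1/e$, the added point is absent from the sample. Conditionally on this event, the empirical frequencies converge in probability to the weights of the dataset. So \eqref{eq:alternative} holds with conditional probability tending to one. Its first alternative gives $T(\alpha_{t,1})\ge(k+1)\eps$, and thus $R(\alpha_t)-R(u)\ge k\eps-o(1)$. Its second gives $R(\alpha_t)-R(\alpha_{t,1},q)\ge k\eps-o(1)$. Therefore $\inf_t\cE(\alpha_t)\ge k\eps-o(1)$.

On the same event, $\Delta(\beta)=T(\beta_1)+o_P(1)$ uniformly over the bounded set $S_u(I\psi(u))$. On this set $|\beta_1|\le3Iq$, so convexity gives
\[
0\le T(\beta_1)\le T(0)+6Iq(k+1)\eps\le\eps+o(1).
\]
Thus $\cE(u)+Z_u(I\psi(u))\le2\eps+o_P(1)$. Since $k>2C$ and $1/e>1/3$, any large $n$ will do.
\end{proof}

\section{Selected Applications of the Main Results}\label{sec:applications}

We first express our guarantee through offset Rademacher complexities. We then determine how much is lost for two families of losses with infinite asymmetry.

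The lower bounds hold in the following \emph{sparse setting}. The dimension satisfies $d\le2n+1$, and the inputs satisfy $\|X\|_\infty\le1$. The labels are bounded by $C_0$, and $R$ has a minimizer $\alpha^\star$ with $\|\alpha^\star\|_1\le C_0\log n$, where $C_0$ depends only on the loss. The potential is $n^{-3}$-close to $\ell_1$. By \eqref{eq:close} and the standard bound for $\ell_1$ balls, some $r=O(\log n)$ satisfies
\begin{equation}\label{eq:sparse}
\psi(\alpha^\star)\le r,\qquad\Rad(\cF_r,0)=O\big(\log^{3/2}(n)/\sqrt n\big).
\end{equation}
For a $1$-Lipschitz loss, symmetrization and contraction give $\E\,\cE(\widehat\alpha_r)=O(\log^{3/2}(n)/\sqrt n)$.

The condition on the potential requires a polynomially small parameter for the linearized Bregman method and for networks of depth at least three. For EG$\pm$ it requires an exponentially small initialization.

\subsection{Offset Complexity Bounds for Arbitrary Potentials}

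\begin{theorem}\label{thm:offset}
Let $\alpha^\star$ minimize $R$, and suppose that \eqref{eq:balance} holds for $u=\alpha^\star$ and some $c\in(0,1]$. Let $r>0$, $r\ge\psi(\alpha^\star)$, $S=S_{\alpha^\star}(4r/c)$ and $\cH=\{g_\beta-g_{\alpha^\star}:\beta\in S\}$. Assume that, almost surely, $|g(X)|\le M$ for all $g\in\cH$, and that $\ell(\cdot,Y)$ is $L$-Lipschitz within distance $M$ of $g_{\alpha^\star}(X)$. Let $\mu\ge0$ satisfy $\cE(\beta)\ge\mu\,\E(g_\beta(X)-g_{\alpha^\star}(X))^2$ on $S$. Then, with $L'=L+\mu M/4$,
\[
\E\inf_t\cE(\alpha_t)\le144\,L'\,\E\,\Rad\Big(\cH,\frac\mu{4L'}\Big).
\]
\end{theorem}

For a loss with finite asymmetry, one may take $c=1/(16\Gamma)$ under any distribution. With $\mu=0$ this gives the first row of Table~\ref{tab:rates}, while $\mu>0$ gives localized bounds.

Condition \eqref{eq:balance} can also hold when $\Gamma=\infty$. Suppose that $\rho$ is even and that $Y-g_{\alpha^\star}(X)$ is conditionally symmetric given $X$. Then $R$ is symmetric about $\alpha^\star$, and convexity gives \eqref{eq:balance} with $c=1/2$. So under symmetric noise, early stopping with the absolute or Huber loss inflates the radius by a factor of at most $8$.

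\begin{proof}
By Lemma~\ref{lem:statistical}, it suffices to bound $\E Z_{\alpha^\star}(4r/c)$. We follow the symmetrization argument of \cite{LRS}. Write $P$ and $P_n$ for population and sample averages, and let $\ell_g=\ell(g_{\alpha^\star}+g,\cdot)-\ell(g_{\alpha^\star},\cdot)$. Then $Z_{\alpha^\star}(4r/c)\le Z_++Z_-$, where
\[
Z_\pm=\sup_{g\in\cH}\Big\{\pm(P-P_n)\ell_g-\tfrac\mu4Pg^2\Big\}
=\sup_{g\in\cH}\Big\{(P-P_n)\big(\pm\ell_g-\tfrac\mu8g^2\big)-\tfrac\mu8(P+P_n)g^2\Big\}.
\]
Replace $P$ by an independent sample and insert random signs. The last term is invariant under swapping points between the two samples. The function $\pm\ell_g-\frac\mu8g^2$ is $L'$-Lipschitz in $g(x)$, and the contraction inequality remains valid with an additive term inside the supremum \cite{MZ}. Hence
\[
\E Z_\pm\le2\,\E\sup_{g\in\cH}\frac1n\sum_{i=1}^n\Big(L'\sigma_ig(x_i)-\tfrac\mu8g(x_i)^2\Big)=L'\,\E\,\Rad\Big(\cH,\frac\mu{4L'}\Big).\qedhere
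\]
\end{proof}

\subsection{Robust Regression: A Square Root Is Lost}

Without symmetric noise, the rate of early stopping for robust losses is the square root of the Rademacher complexity.

\begin{theorem}\label{thm:robust}
Let $\rho$ be a $1$-Lipschitz regression loss with $\rho(z)\to\infty$ as $|z|\to\infty$.
\begin{enumerate}
\item Suppose that $|Y|\le M$ and that $\E\,\Rad(\cF_r,0)\le\eps^2$ with $0<\eps\le1$ and $r>0$. Then, for every potential, the iterate at time $t=r/\eps$ satisfies
\[
\E R(\alpha_t)-\inf_{\psi(u)\le r}R(u)\le C\eps,
\]
where $C$ depends only on $\rho$ and $M$.
\item Suppose that $\rho$ is affine on each side of some bounded interval. For all large $n$ there is a distribution in the sparse setting, with $\alpha^\star$ $3$-sparse, such that with probability at least $0.9$, every path of every potential that is $n^{-3}$-close to $\ell_1$ satisfies
\[
\inf_{t\ge0}\cE(\alpha_t)\ge c_\rho\,n^{-1/4}.
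\]
Here $c_\rho>0$ depends only on $\rho$.
\end{enumerate}
\end{theorem}

By \eqref{eq:sparse}, the two parts match up to a factor $\log^{3/4}n$. We prove the second part in Section~\ref{sec:lower}.

\begin{proof}[Proof of part 1]
Convexity and coercivity give $|z|\le C_1(1+\rho(z))$. Since $R_n(\alpha_t)\le R_n(0)$, it follows that $\frac1n\sum_i|g_{\alpha_t}(x_i)|\le C_2$ for some $C_2\ge1$ depending on $\rho$ and $M$. Lemma~\ref{lem:reflection} with $u=0$ and $c=1$ gives
\[
\psi(\alpha_t)\le t\big(R_n(-\alpha_t)-R_n(\alpha_t)\big)\le2C_2t.
\]
So $g_{\alpha_t}\in(2C_2/\eps)\cF_r$. Symmetrization and contraction give $\E(R-R_n)(\alpha_t)\le2C_2\eps$. Finally, $R_n(\alpha_t)\le R_n(u)+\eps$ whenever $\psi(u)\le r$, by \eqref{eq:basic}.
\end{proof}

\subsection{Logistic Regression: An Exponential Factor Is Lost}

Let $\ell(z,y)=\log(1+e^{-yz})$ with $y\in\{\pm1\}$. A label has \emph{logit} $z$ if it equals $1$ with probability $1/(1+e^{-z})$. The model is \emph{well specified} if, given $X$, the label has logit $g_{\alpha^\star}(X)$.

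\begin{theorem}\label{thm:logistic}
There are universal constants $C,c_0>0$ for which the following hold.
\begin{enumerate}
\item Suppose that the model is well specified and $|g_{\alpha^\star}(X)|\le B$ almost surely. For every potential and every $r>0$ with $r\ge\psi(\alpha^\star)$,
\[
\E\inf_t\cE(\alpha_t)\le Ce^B\,\E\,\Rad(\cF_r,0).
\]
\item Let $n$ be large and $\log\log n\le B\le\frac12\log n$. There is a well-specified model in the sparse setting, with $\alpha^\star$ $3$-sparse and $|g_{\alpha^\star}(X)|\le B$, such that with probability at least $0.9$, every path of every potential that is $n^{-3}$-close to $\ell_1$ satisfies
\[
\inf_{t\ge0}\cE(\alpha_t)\ge c_0\,e^B/\sqrt n.
\]
\end{enumerate}
\end{theorem}

At $B=\frac12\log n$, every iterate has excess risk at least $c_0$. No stopping rule is then consistent, even one that knows $P$. Explicit regularization with the same potential has expected excess risk $O(\log^{3/2}(n)/\sqrt n)$.

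\begin{proof}[Proof of part 1]
Let $|z|\le B$ and $p=1/(1+e^{-z})$, and let $V$ be a centred Bernoulli$(p)$ variable. When the true logit is $z$, the conditional excess risk of the prediction $z+w$ is $\log\E e^{wV}$. The variable $-e^{-B}V$ is centred and takes values in $[-p,1-p]$. Among such variables, $V$ maximizes the mean of every convex function. Hence $\log\E e^{-e^{-B}wV}\le\log\E e^{wV}$.

Averaging over $X$ gives $\cE(\alpha^\star+e^{-B}(\alpha^\star-\alpha))\le\cE(\alpha)$. By convexity, \eqref{eq:balance} holds with $c=e^{-B}/2$. Apply Theorem~\ref{thm:offset} with $L=1$ and $\mu=0$, in which case its proof does not use the bound $M$. Finally,
\[
\Rad(\cH,0)\le2\,\Rad(\cF_{8e^Br},0)\le16e^B\,\Rad(\cF_r,0).\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:robust} and~\ref{thm:logistic}}\label{sec:lower}

One construction serves both theorems. In this section $c,C,c_1,c_2,\dots$ are positive constants that depend only on the loss, and asymptotic statements are uniform in $B$.

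Let $K_0=n^{1/4}$ in the regression case and $K_0=e^B$ in the logistic case, so that $\log n\le K_0\le\sqrt n$. Let $m$ be the largest power of two not exceeding $K_0\sqrt n$, and put
\[
\eps=m/n,\qquad K=m/\sqrt n\in(K_0/2,K_0],\qquad\pi=c_1\eps,
\]
where $c_1\le1/4$ is chosen below. We must show that $\inf_t\cE(\alpha_t)\ge c\,\eps$. In the regression case, fix $b\ge1$ such that $\rho$ has slope $-L_-<0$ on $(-\infty,-b]$ and slope $L_+>0$ on $[b,\infty)$.

\paragraph{Uninformative labels.}
We define a label distribution $Q$. In the logistic case it is uniform on $\{\pm1\}$. In the regression case, choose $z_-<-b$ and $z_+>b$ with $\rho(z_-)=\rho(z_+)$, and let $-Y$ be uniform on $[z_-,z_+]$. Put $\bar\ell(w)=\E_Q[\ell(w,Y)-\ell(0,Y)]$. In the regression case, for small $|w|$,
\[
\bar\ell'(w)=\frac{\rho(w+z_+)-\rho(w+z_-)}{z_+-z_-}=\frac{L_++L_-}{z_+-z_-}\,w.
\]
So in both cases $\bar\ell$ is smooth near zero, with $\bar\ell'(0)=0<\bar\ell''(0)$. By convexity, $\bar\ell(w)\ge c\min(w^2,|w|)$ for all $w$. Also, $\ell(\cdot,Y)$ is almost surely differentiable at any fixed point, and $\ell'(0,Y)$ has mean zero and positive variance.

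\paragraph{The distribution.}
Let $d=2m+1$ and write $\alpha=(\alpha^0,\alpha^+,\alpha^-)\in\R\times\R^m\times\R^m$. Let $H$ be an $m\times m$ Hadamard matrix with rows $H_j$. In the regression case put $v=4\pi L_+/L_-$. The data points are of the following types.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
Type & Probability & Input & Regression label & Logistic label\\
\midrule
noise, cell $j\le m$ & $1/(4m)$ & $(0,H_j,-H_j)$ & $Q$ & $Q$\\
signal & $\pi$ & $(1/\log n,0,0)$ & $2b$ & logit $1$\\
ramp & $\pi$ & $(0,\mathbf1,\mathbf1)$ & $2b$ & logit $B$\\
counterweight & $1/4$ & $(0,v\mathbf1,v\mathbf1)$ & $2b$ & type omitted\\
null & remainder & $0$ & $Q$ & $Q$\\
\bottomrule
\end{tabular}
\end{center}
Put $s=\ip{\mathbf1}{\alpha^++\alpha^-}$ and $w=H(\alpha^+-\alpha^-)$. Up to additive constants,
\[
R(\alpha)=U(\alpha^0)+\phi(s)+N(w),\qquad R_n(\alpha)=U_n(\alpha^0)+\phi_n(s)+N_n(w).
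\]
The three terms come from the signal points, the ramp and counterweight points, and the noise points, respectively. We normalize $N(0)=N_n(0)=0$, so that $N(w)=\frac1{4m}\sum_j\bar\ell(w_j)$.

The next lemma says that the noise can be fitted, and that every way of fitting it is harmful. Its constants do not depend on $c_1$. We prove it at the end of the section.

\begin{lemma}\label{lem:noise}
There are $c_2\le1/2$, $c_3$ and $c_4$ such that, for large $n$, the following hold with probability at least $0.95$.
\begin{enumerate}
\item Some $\widehat w\in\{\pm c_2\sqrt\eps\}^m$ has $N_n(\widehat w)\le-4c_3\eps$.
\item Every $w\in\R^m$ with $N_n(w)\le-2c_3\eps$ has $N(w)\ge c_4\eps$.
\end{enumerate}
\end{lemma}

\paragraph{Step 1: the function $\phi$ is steep and then flat.}
We claim that $\kappa_0:=-\phi'(0)\in[c\pi,C\pi]$ and that $\phi$ has a minimizer $s^\star=O(\log n)$. We also claim that, for small $c_1$ and large $n$, with probability at least $0.99$,
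\begin{equation}\label{eq:flat}
\phi_n(K)-\inf\phi_n\le c_3\eps.
\end{equation}

In the logistic case, $s^\star=B$ and $\kappa_0=\pi\big((1+e^{-B})^{-1}-\frac12\big)$. Moreover $\phi_n\ge0$ and
\[
\E\phi_n(K)\le\pi\big(\log(1+e^{-K})+e^{-B}K\big)\le2\pi.
\]
Markov's inequality gives \eqref{eq:flat} if $c_1\le c_3/200$.

In the regression case, $\phi(s)=\pi\rho(s-2b)+\frac14\rho(vs-2b)$ and $\kappa_0=\pi(L_-+L_+)$. By the choice of $v$, the function $\phi$ is constant, and hence minimal, on $[3b,b/v]$. We take $s^\star=3b$. Since $K\pi\le c_1$, this interval contains $K$ if $c_1$ is small and $n$ is large. The function $\phi_n$ has a minimizer in $[0,3b/v]$. The difference $\phi_n-\phi$ arises from two binomial counts and has Lipschitz constant $O_P(\sqrt{\pi/n})$. The left-hand side of \eqref{eq:flat} is therefore $O_P((\pi n)^{-1/2})=O_P(n^{-3/8})=o_P(\eps)$. This proves the claims.

The function $U$ has a minimizer $a^\star=O(\log n)$. With $e_1$ the first basis vector of $\R^m$, the vector $\alpha^\star=(a^\star,\frac{s^\star}2e_1,\frac{s^\star}2e_1)$ minimizes all three terms of $R$ at once. It is $3$-sparse, and we are in the sparse setting. In the logistic case $a^\star=\log n$, and the model is well specified with logits in $\{0,1,B\}$. In both cases,
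\begin{equation}\label{eq:split}
\cE(\alpha)\ge\big(U(\alpha^0)-\min U\big)+N(w).
\end{equation}

\paragraph{Step 2: early iterates miss the signal.}
With probability $1-o(1)$ there are at most $2\pi n$ signal points. Then $U_n$ is Lipschitz with constant $2\pi/\log n$. Lemma~\ref{lem:trap} with $\tau=1/2$ gives $|\alpha^0_t|\le2n^{-3}$ for all
\[
t\le t_1:=\frac{\log n}{4\pi}.
\]
Since $U$ is $\pi$-Lipschitz and $U(0)-\min U\ge c\pi$, inequality \eqref{eq:split} gives $\cE(\alpha_t)\ge c\,\eps$ at these times.

\paragraph{Step 3: later iterates fit the noise.}
Consider the $2m$ coordinates $(\alpha^+,\alpha^-)$. Each partial derivative of $R_n$ at zero is an average of independent variables in $[-1,1]$ with mean $-\kappa_0$. By Hoeffding's inequality, with probability at least $1-4/n$, all of them are within $2\sqrt{\log(n)/n}$ of $-\kappa_0$.

Suppose that all predictions are at most $1/n$ in absolute value. Then each of these coordinates of any subgradient differs from its value at zero by at most
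\[
\frac1n\sum_{i=1}^n\big(\ell'(1/n,y_i)-\ell'(-1/n,y_i)\big).
\]
This sum has mean $O(1/n)$, so it is at most $n^{-1/2}$ with probability $1-o(1)$.

Put $G=3\sqrt{\log(n)/n}$, $\kappa=\kappa_0+G$ and $\tau=2G/\kappa$. Then $n^{-1/2}\le\tau=o(1)$, because $K_0\ge\log n$. On the cube of radius $n^{-3}/\tau$, all predictions are at most $2n^{-3/2}$ in absolute value. Every subgradient $\xi$ on this cube therefore satisfies
\[
-\xi_j\in[\kappa_0-G,\kappa_0+G]=[(1-\tau)\kappa,\kappa].
\]
So the second part of Lemma~\ref{lem:trap} applies to $\phi_n(s)+N_n(w)$.

We choose a comparator that fits the noise. Let $\beta=H^{-1}\widehat w$. Then $\|\beta\|_2=c_2\sqrt\eps\le1/2$ and $\|\beta\|_1\le\sqrt m\,\|\beta\|_2\le K$. Define
\[
u^\pm_j=\max(\pm\beta_j,0)+\frac{K-\|\beta\|_1}{2m}.
\]
This vector lies in $[0,1]^{2m}$, has $\ell_1$ norm $K$, and corresponds to $s=K$ and $w=\widehat w$. For all $t\ge t_1$,
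\[
\phi_n(s_t)+N_n(w_t)\le\phi_n(K)+N_n(\widehat w)+\frac{2\tau K+4mn^{-3}}{t_1-1/\kappa}.
\]
Since $\kappa$ is of order $\pi$, the last term is $O(GK/\log n)=O(\eps/\sqrt{\log n})$. It is at most $c_3\eps$ for large $n$. By \eqref{eq:flat} and the first part of Lemma~\ref{lem:noise}, we get $N_n(w_t)\le-2c_3\eps$. The second part and \eqref{eq:split} give $\cE(\alpha_t)\ge c_4\eps$.

Steps 2 and 3 cover all times. The events used do not depend on the potential or the path, and together they have probability at least $0.94-o(1)$. Since $\eps>K_0/(2\sqrt n)$, both lower bounds follow.\qed

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Write $N_n(w)=\sum_jN_{n,j}(w_j)$, where $N_{n,j}(z)$ is the sum of $(\ell(z,y_i)-\ell(0,y_i))/n$ over the $n_j$ observations in cell $j$.

For small $\omega>0$, let $V_j=N_{n,j}(\omega)-N_{n,j}(-\omega)$. This is an average of $n$ independent variables that are bounded by $2\omega$ and are nonzero with probability at most $1/(4m)$. As $\omega\to0$, the quotient $(\ell(\omega,Y)-\ell(-\omega,Y))/(2\omega)$ converges boundedly to $\ell'(0,Y)$, which has positive variance. Since $m\le n$, for all $\omega$ below a constant,
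\[
\operatorname{Var}V_j\ge\frac{c\,\omega^2}{nm},\qquad\E(V_j-\E V_j)^4\le\frac{C\omega^4}{(nm)^2}.
\]
H\"older's inequality gives $\E|V_j|\ge\frac12\E|V_j-\E V_j|\ge c\,\omega/\sqrt{nm}$. Using $2\min(a,a')=a+a'-|a-a'|$ in each cell, we find
\[
\E\min_{w\in\{\pm\omega\}^m}N_n(w)\le C\omega^2-c\,\omega\sqrt\eps.
\]
For $\omega=c_2\sqrt\eps$ with $c_2$ small, this is at most $-5c_3\eps$ for some $c_3>0$. Changing one observation changes the minimum by at most $2\omega/n$. By the Efron--Stein inequality, its variance is $O(\eps/n)=o(\eps^2)$. The first claim therefore holds with probability $1-o(1)$.

For the second claim, let $A\ge1$ and define
\[
T_j=\sup_z\Big\{-N_{n,j}(z)-\frac Am\min(z^2,|z|)\Big\}\ge0,\qquad\nu_j=N_{n,j}'(0).
\]
The variable $\nu_j$ is centred, with $\E\nu_j^2\le1/(nm)$ and $\E\nu_j^4\le4/(nm)^2$. Convexity gives $-N_{n,j}(z)\le|\nu_j||z|$. So $T_j\le m\nu_j^2/(4A)$ whenever $m|\nu_j|\le A$. In all cases $T_j\le Cn_j/n$, because the loss is nonnegative and the labels are bounded. The Cauchy--Schwarz and Markov inequalities give
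\[
\E\big[n_j\mathbf1\{m|\nu_j|>A\}\big]\le\frac nm\Big(\frac{m^4\,\E\nu_j^4}{A^4}\Big)^{1/2}\le\frac2{A^2}.
\]
Hence $\E\sum_jT_j\le C\eps/A$. For a large constant $A$, we have $\sum_jT_j\le c_3\eps$ with probability at least $0.97$. On this event, $-N_n(w)\le c_3\eps+CA\,N(w)$ for all $w$. The second claim follows with $c_4=c_3/(CA)$.
\end{proof}

\section{Future Directions}

Our positive results allow a constant factor in the regularization radius. This suffices for bounds based on the complexity of a ball. It does not capture the faster rates that depend on the cone of descent directions at the truth, such as the sparse rates of the lasso. We do not know which losses allow such bounds to pass to early stopping.

Theorem~\ref{thm:inflation} takes the worst case over all potentials, while earlier work shows that well-conditioned potentials can compensate for the loss. A characterization of the good pairs of loss and potential would unify the two. It should also locate the exact initialization scale at which the lower bounds of Section~\ref{sec:applications} begin, which we have not optimized. Finally, those lower bounds concern full-gradient methods in continuous time. Whether large steps or stochastic gradients avoid the mechanism of Lemma~\ref{lem:trap} remains open.

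\end{document}
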